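# The Noise Threshold for Error Bounds of P-matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much random noise a P-matrix linear complementarity problem needs in order to have a polynomial error bound. An $n\times n$ matrix of spectral norm at most one is perturbed by independent Gaussian entries of variance $\sigma^2/n$, $\sigma\le1$, and the result is conditioned on being a P-matrix. With high probability, the Chen–Xiang error constant is then at most $n^{O(1)}\exp(O(\sigma^{-2}))$. For small $\sigma\ge n^{-1/8}$ and a suitable unperturbed matrix, it is at least $\exp(\sigma^{-2}/\mathrm{polylog}(1/\sigma))$. The same two bounds hold for the expected number of pivots of Lemke's algorithm with a random covering vector and the worst right-hand side. Both quantities therefore cease to be polynomial at $\sigma=(\log n)^{-1/2+o(1)}$. We also construct a banded P-matrix such that every P-matrix within a fixed distance of it has an exponentially large condition number and handicap under every positive diagonal scaling.

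**Keywords** error bounds · linear complementarity problems · P-matrices · smoothed analysis · Lemke's algorithm

**Mathematics Subject Classification** 90C33 · 65F35 · 60B20 · 68Q25

## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $\mathrm{LCP}(M,q)$ asks for a vector $x$ such that $x$ and $w=Mx+q$ are nonnegative and orthogonal. Its solutions are the zeros of the natural residual $r(x)=\min(x,Mx+q)$. A P-matrix is a matrix whose principal minors are all positive. Each of the following is equivalent to this property [1, 2].

- For every $x\ne0$ there is an index $i$ with $x_i(Mx)_i>0$.
- For every $q$, the $\mathrm{LCP}(M,q)$ has exactly one solution $x^*$.
- The matrix $A_D=I-D+DM$ is nonsingular for every $D=\mathrm{diag}(d)$, $d\in[0,1]^n$.

Sharpening a bound of Mathias and Pang [9], Chen and Xiang [1] proved for P-matrices that

$$\frac{\|r(x)\|_\infty}{\max(1,\|M\|_\infty)}\le\|x-x^*\|_\infty\le\beta(M)\|r(x)\|_\infty,\qquad \beta(M)=\max_{d\in[0,1]^n}\|A_D^{-1}\|_\infty. \tag{1.1}$$

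The residual thus determines the error up to the condition number

$$\kappa(M)=\max(1,\|M\|_\infty)\,\beta(M).$$

Explicit estimates of $\beta(M)$ are known for H-matrices with positive diagonals [1] and for other subclasses, see for instance [6]. In general, however, $\beta(M)$ can be exponentially large, and the corresponding constant for absolute value equations is NP-hard to compute [19].

The situation for algorithms is similar. Lemke's algorithm can take exponentially many pivots [11]. The best known bounds for interior point methods grow with the square root of the handicap $h(M)$ [7, 8], or of its infimum over diagonal scalings [4]. Here $h(M)$ is the least $h\ge0$ such that, for every $x$, the sum of the products $x_i(Mx)_i$ is nonnegative once its positive terms have been multiplied by $1+4h$.

One would like to know whether the bad matrices are fragile. For linear equations and linear programs they are: noise of inverse polynomial size gives a polynomial condition number [14] and a polynomial number of simplex pivots [16]. The classical probabilistic analyses of Lemke's algorithm [10, 17] do not settle the question for P-matrices, because their random matrices are not restricted to this class.

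In this paper we answer the question for property-preserving perturbations in the sense of Spielman and Teng [15]. Let $\|\bar M\|_2\le1$ and $0<\sigma\le1$, let $G$ have independent standard normal entries, and let

$$M=\bar M+\frac{\sigma}{\sqrt n}\,G,\qquad\text{conditioned on } M \text{ being a P-matrix.} \tag{1.2}$$

Before conditioning, the noise has spectral norm about $2\sigma$. Let $\pi(M)$ be the supremum over $q$ of the expected number of pivots of Lemke's algorithm when the covering vector is uniformly distributed in $[1,2]^n$.

For large $n$ and every $\bar M$, we prove

$$\Pr\left[\kappa(M)>t\,n^Ce^{C/\sigma^2}\right]\le\frac1t\quad(1\le t\le2^n),\qquad \mathrm E\,\pi(M)\le n^Ce^{C/\sigma^2}. \tag{1.3}$$

We then show that the exponential factor is necessary. For small $\sigma\ge n^{-1/8}$ there is an H-matrix $\bar M$ with positive diagonal such that, with probability at least $1-e^{-n^2}$,

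$$\min\{\beta(M),\pi(M)\}\ge\exp\left(\frac{c}{\sigma^2\log^{11}(1/\sigma)}\right). \tag{1.4}$$

For $\sigma<n^{-1/8}$ the bound obtained at $n^{-1/8}$ remains valid. Hence $\beta$ and $\pi$ are polynomial for every $\bar M$ if $\sigma\ge(\log n)^{-1/2}$. They are superpolynomial for some $\bar M$ if $\sigma\le(\log n)^{-1/2}(\log\log n)^{-6}$.

Finally, we show that ill-conditioning can survive perturbation and scaling together. For $n=5m$ there is a banded P-matrix with bounded entries such that every P-matrix $M$ within a fixed spectral distance of it satisfies

$$n\,\kappa(UMV)^2\ge1+h(UMV)\ge c\,(5/4)^m \tag{1.5}$$

for all positive diagonal matrices $U,V$. A $3\times3$ matrix with large entries whose handicap resists scaling was given in [4].

The difficulty in (1.3) is that the conditioning event can be very rare, is not convex, and involves $2^n$ minors. The lower bounds come from parts of the set of P-matrices that are exponentially thin. They concern the stated condition numbers and Lemke's algorithm, and they do not exclude other fast algorithms. We have not optimized $C$ or the power of the logarithm.

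Section 2 proves (1.3). The examples in Section 3 prove (1.4) and (1.5).

**Notations:** Let $N=\{1,\dots,n\}$, let $\bar S=N\setminus S$, and let $e_i$ be the $i$th unit vector. The Frobenius norm is $\|\cdot\|_F$. The letters $C,c$ denote positive absolute constants that may change from line to line. In probabilistic statements $n$ is larger than an absolute constant. The set of P-matrices is $\mathcal P$. We write $\gamma$ for the law of $\bar M+\sigma G/\sqrt n$ before conditioning and $\Pr=\gamma(\,\cdot\mid\mathcal P)$. We put $L=ne^{1/\sigma^2}$.

## 2 Smoothed error bounds

Let $M\in\mathcal P$ and $S\subset N$. The *basic part* of a pair $(x,w)$ is $b=(x_S,w_{\bar S})$, and its *nonbasic part* is $a=(w_S,x_{\bar S})$. Both are indexed by $N$. If $w=Mx$, then $a=A_Dx$, where $d$ is the indicator vector of $S$. Hence

$$\|(x,Mx)\|_\infty\le\kappa(M)\|a\|_\infty. \tag{2.1}$$

Moreover $b=Qa$, where $Q$ is the principal pivot transform

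$$Q=\begin{pmatrix}M_{SS}^{-1}&-M_{SS}^{-1}M_{S\bar S}\\ M_{\bar SS}M_{SS}^{-1}&M_{\bar S\bar S}-M_{\bar SS}M_{SS}^{-1}M_{S\bar S}\end{pmatrix}.$$

The transform of $M^T$ agrees with $Q^T$ up to the signs of its entries.

The determinant and the adjugate of $A_D$ are affine in each $d_i$, and the determinant is positive. So $A_D^{-1}$ is a convex combination of its values at the vertices of $[0,1]^n$, and

$$\beta(M)\le1+(1+\|M\|_\infty)\max_S\|M_{SS}^{-1}\|_\infty. \tag{2.2}$$

We need two crude estimates for $\gamma$. The cube $|M_{ij}-\delta_{ij}|<1/n$ lies in $\mathcal P$. On this cube $\|M-\bar M\|_F^2\le9n$, so the density of $\gamma$ is at least $L^{-5n^2}$. Next, put $\mathcal B=\{M:\|M\|_F\le L\}$. Since $\|G\|_F>n+t$ has probability at most $e^{-t^2/2}$, the complement of $\mathcal B$ has $\gamma$-measure at most $e^{-nL^2/8}$. Therefore

$$\gamma(\mathcal P)\ge L^{-6n^2},\qquad\Pr(\mathcal B)\ge1-L^{-n^2}. \tag{2.3}$$

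For $0<\epsilon<1$, let $\mathcal P_\epsilon\subset\mathcal P$ be the set of matrices $M$ such that every $x\ne0$ has an index $i$ with $x_i\neq0$ and $\epsilon<(Mx)_i/x_i<1/\epsilon$.

**Lemma 2.1** *We have $\Pr(\mathcal P_\epsilon)\ge1-L^C\epsilon-L^{-n^2}$.*

*Proof* We may assume $\epsilon\le L^{-2}$. On $\mathcal P$ consider the injective map

$$\Phi(M)=(M+\epsilon I)(I+\epsilon M)^{-1}=\epsilon^{-1}\left[I-(1-\epsilon^2)(I+\epsilon M)^{-1}\right].$$

Given $x\ne0$, write $x=(I+\epsilon M)y$ and choose $i$ with $\theta=(My)_i/y_i>0$. Then

$$\frac{(\Phi(M)x)_i}{x_i}=\frac{\theta+\epsilon}{1+\epsilon\theta}\in(\epsilon,1/\epsilon).$$

Hence $\Phi(\mathcal P)\subset\mathcal P_\epsilon$.

The Jacobian determinant of $\Phi$ is $(1-\epsilon^2)^{n^2}\det(I+\epsilon M)^{-2n}$. On $\mathcal B$ we also have

$$\|\Phi(M)-M\|_F=\epsilon\|(I-M^2)(I+\epsilon M)^{-1}\|_F\le4\epsilon L^2.$$

So on $\mathcal B$ both the Jacobian and the ratio of the Gaussian densities at $\Phi(M)$ and $M$ are at least $\exp(-L^C\epsilon)$. A change of variables gives $\gamma(\mathcal P_\epsilon)\ge(1-L^C\epsilon)\gamma(\mathcal P\cap\mathcal B)$, and (2.3) completes the proof. ∎

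Membership in $\mathcal P_\epsilon$ alone does not give a polynomial bound on $\beta(M)$. The next lemma identifies the remaining obstruction. Define

$$K(M)=\{x:\ \text{at most } n/2 \text{ of the } 2n \text{ coordinates of }(x,Mx)\text{ exceed 1 in modulus}\},$$

$$|u|_M=\max\Big\{\|u\|_\infty,\ \sup_{x\in K(M)}|u^Tx|\Big\}.$$

Long vectors of $K(M)$ play the role of the compressible vectors of Rudelson and Vershynin [12]. The first step of the proof is an elementary two-index analogue of Rump's cycle bound [13], which is also used in [8].

**Lemma 2.2** *Let $M\in\mathcal P_\epsilon$, and let $K(M)$ and $K(M^T)$ be bounded. Then, for all $S\subset N$ and $u,v\in R^n$,*

$$|u_S^TM_{SS}^{-1}v_S|\le2\epsilon^{-1}|u|_M\,|v|_{M^T}. \tag{2.4}$$

*Proof* The definition of $\mathcal P_\epsilon$ is symmetric in $x_i$ and $(Mx)_i$. So every $a\ne0$ has an index with $a_i\neq 0$ and $0<(Qa)_i/a_i<1/\epsilon$. Taking $a=e_i$ and then $a=e_i+e_j$ gives

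$$0<Q_{ii}<1/\epsilon,\qquad\min(|Q_{ij}|,|Q_{ji}|)<1/\epsilon.$$

Call a row or column of $Q$ *light* if at most $n/2$ of its entries have modulus at least $1/\epsilon$. For each $i$, row $i$ or column $i$ is light. Hence at least $n/2$ rows or at least $n/2$ columns are light. Replacing $(M,u,v)$ by $(M^T,v,u)$ if necessary, we assume that at least $n/2$ rows are light. No further use is made of $\mathcal P_\epsilon$.

Let $x_S=M_{SS}^{-1}v_S$ and $x_{\bar S}=0$. The nonbasic part of $(x,Mx)$ is $(v_S,0)$. For a light row $i$, let $y$ be the vector for which $(y,M^Ty)$ has nonbasic part $e_i$. Its basic part is row $i$ of $Q$ up to signs. Thus $\epsilon y\in K(M^T)$ and $|y^Tv|\le\epsilon^{-1}|v|_{M^T}$. Solving for $y$ shows that

$$y^Tv=\begin{cases}x_i&\text{if }i\in S,\\ v_i-(Mx)_i&\text{if }i\notin S.\end{cases}$$

So all nonbasic coordinates of $(x,Mx)$, and at least $n/2$ basic ones, have modulus at most $2\epsilon^{-1}|v|_{M^T}$. This means that $x\in2\epsilon^{-1}|v|_{M^T}K(M)$, which gives (2.4). ∎

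The bound (2.3) only allows us to discard events of $\gamma$-measure $L^{-Cn^2}$. The presence of one long vector in $K(M)$ need not be that rare. The presence of many independent long vectors is.

**Lemma 2.3** *With $\Pr$-probability at least $1-2L^{-n^2}$, the set $K(M)$ is bounded and $\{u:|u|_M\le1\}$ has volume at least $L^{-Cn}$.*

*Proof* Let $k=\lfloor n/4\rfloor$. For $X=(x_1,\dots,x_k)\in R^{n\times k}$ put $\Delta(X)=\det(I+X^TX)^{1/2}$. This is the volume spanned by the vectors $(e_j,x_j)\in R^{k+n}$. Let $\rho_j$ be the distance of the $j$th of these vectors from the span of the preceding ones. Then

$$\Delta(X)=\prod_j\rho_j,\qquad\rho_j^2=1+x_j^T\Sigma_j^{-1}x_j,\qquad\Sigma_j=I+\sum_{l<j}x_lx_l^T.$$

For every set $J$ of columns, $\Delta(X_J)\ge\prod_{j\in J}\rho_j$. We claim that, outside a subset of $\mathcal B$ of $\gamma$-measure at most $L^{-7n^2}$, every $M\in\mathcal B$ satisfies

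$$\Delta(X)\le L^{Cn}\quad\text{whenever }x_1,\dots,x_k\in K(M). \tag{2.5}$$

Let $M\in\mathcal B$ and $x_j\in K(M)$. Round the entries of $X$ towards zero to multiples of $L^{-2}$. This changes $X$ by at most 1 in spectral norm, and so changes $\Delta(X)$ by a factor of at most $2^k$. For the rounded columns there are sets $U_j,W_j\subset N$ with $|U_j|+|W_j|\le n/2$ such that

$$|(x_j)_i|\le1\quad(i\notin U_j),\qquad|(Mx_j)_i|\le2\quad(i\notin W_j). \tag{2.6}$$

Fix these sets and integers $a_j\ge0$, and put $a=\sum_j a_j$. Consider the grid matrices $X$ that satisfy the first condition in (2.6) and $2^{a_j}\le\rho_j<2^{a_j+1}$ for all $j$.

We count them column by column. Given the earlier columns, the part of $x_j$ indexed by $U_j$ lies in the image of the unit ball under $2^{a_j+1}((\Sigma_j)_{U_jU_j})^{1/2}$. This ellipsoid contains the unit ball, so the grid cubes at its grid points lie in its double. Since $\Sigma_j\succeq I$,

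$$\det(\Sigma_j)_{U_jU_j}\le\det\Sigma_j\le4^{a+k}.$$

Hence there are at most $L^{Cn}2^{a_j|U_j|+a}$ choices of $x_j$.

For a fixed $X$ we now bound the $\gamma$-probability of the second condition in (2.6). Let $m^T$ be row $i$ of $M$, and let $J=\{j:i\notin W_j\}$. Let $g\in R^J$ be an independent centered Gaussian vector with covariance $(\sigma^2/n)I$. Then $\|g\|_\infty\le1$ with probability at least $2^{-k}$. The vector $X_J^Tm+g$ has covariance $(\sigma^2/n)(I+X_J^TX_J)$, so its density is at most $L^k/\Delta(X_J)$. It follows that

$$\gamma\left(\|X_J^Tm\|_\infty\le2\right)\le(12L)^k\prod_{j\in J}2^{-a_j}.$$

The rows of $M$ are independent under $\gamma$. The union bound over our matrices $X$ is therefore at most

$$L^{Cn^2}\,2^{ka}\prod_j2^{a_j(|U_j|+|W_j|-n)}\le L^{Cn^2}2^{-an/4}.$$

Summing over the at most $4^{nk}$ choices of sets, and over all $(a_j)$ with $a\ge a_0$, gives at most $L^{Cn^2}2^{-a_0n/8}$. The claim follows when $a_0$ is a large multiple of $n\log L$.

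By (2.3), property (2.5) has $\Pr$-probability at least $1-2L^{-n^2}$. When it holds, $K(M)$ is compact. Choose an $n\times n$ matrix $Y$ with columns in $K(M)\cup\{e_1,\dots,e_n\}$ that maximizes $|\det Y|$. Its columns from $K(M)$ can be split into five groups of size at most $k$, so (2.5) and Fischer's inequality give $|\det Y|\le L^{Cn}$.

By Cramer's rule, each vector of $K(M)\cup\{e_1,\dots,e_n\}$ has the form $Y\theta$ with $\|\theta\|_\infty\le1$. Thus $|u|_M\le1$ on the set $\|Y^Tu\|_\infty\le1/n$, whose volume is $(2/n)^n/|\det Y|$. ∎

Let $\mathcal P^j$ be the set of matrices that become P-matrices when row $j$ and column $j$ are deleted.

**Lemma 2.4** *For every $j\in N$, $\gamma(\mathcal P)\ge L^{-Cn}\gamma(\mathcal P^j)$.*

*Proof* Let $M'$ be the submatrix without row and column $j$. Conditioned on $\mathcal P^j$, it follows the model (1.2) in dimension $n-1$, with a parameter $L'\le L^2$. Apply Lemma 2.1 to $M'$, and Lemma 2.3 to $M'$ and its transpose. With conditional probability at least $1/2$, we have $M'\in\mathcal P_\epsilon$ with $\epsilon=L^{-C}$, and the unit balls of $|\cdot|_{M'}$ and $|\cdot|_{M'^T}$ both have volume at least $L^{-Cn}$.

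Border such an $M'$ by a row $u^T$, a column $v$ and a diagonal entry with

$$|u|_{M'}\le\epsilon/n,\qquad|v|_{M'^T}\le1/n,\qquad1<M_{jj}<2.$$

By Lemma 2.2, every Schur complement $M_{jj}-u_S^T(M'_{SS})^{-1}v_S$ is positive, so $M\in\mathcal P$. These borders form a set of volume at least $L^{-Cn}$. Their squared distance from the mean border is at most 17, so their Gaussian density is at least $L^{-9n}$. Since the border is independent of $M'$ under $\gamma$, the lemma follows. ∎

**Theorem 2.1** *In the model (1.2), $\Pr[\kappa(M)>L^Ct]\le1/t$ for $1\le t\le2^n$.*

*Proof* For $\theta\ge L^3$, let $\mathcal E_j$ be the event that $M\in\mathcal B$ and some $x\in K(M)$ has $|x_j|>\theta$. For such an $x$, let $U$ and $W$ be the sets where $|x_i|>1$ and $|(Mx)_i|>1$, respectively. Put $Z=N\setminus W$. Then $j\in U$, and

$$x_jM_{Zj}+M_{Z,U\setminus j}\,x_{U\setminus j}=(Mx)_Z-M_{Z\bar U}x_{\bar U}.$$

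The right side has Euclidean norm at most $L^2$. Hence $M_{Zj}$ lies within $L^2/\theta$ of the range of $M_{Z,U\setminus j}$. This range has codimension greater than $n/2$ in $R^Z$.

Fix $U$, $W$ and all columns of $M$ except the $j$th. Under $\gamma$, the last event then has probability at most $(L^3/\theta)^{n/2}$. The set $\mathcal P^j$ contains $\mathcal P$ and does not depend on column $j$. Therefore

$$\gamma(\mathcal P\cap\mathcal E_j)\le4^n(L^3/\theta)^{n/2}\gamma(\mathcal P^j).$$

By Lemma 2.4, a choice $\theta=L^C$ gives $\Pr(\mathcal E_j)\le L^{-2n}$. The same argument applies to $M^T$.

Now use Lemma 2.1 with $\epsilon=1/(2L^Ct)$. With probability at least $1-1/t$, we have $M\in\mathcal B\cap\mathcal P_\epsilon$ and $|e_i|_M,|e_i|_{M^T}\le L^C$ for all $i$. Lemma 2.2 then bounds every entry of every $M_{SS}^{-1}$ by $L^Ct$, and (2.2) gives the result. ∎

We turn to Lemke's algorithm. For a P-matrix and a covering vector $p>0$, it follows the solution of $\mathrm{LCP}(M,q+\tau p)$ as $\tau$ decreases from $\infty$ to 0 [2, Sect. 4.5]. We count one pivot for each change of the complementary basis $S$. Each basis is feasible on an interval of $\tau$, so $\pi(M)\le2^n$.

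The next bound holds for every P-matrix. Its proof counts breakpoints scale by scale, an idea used for linear programs in [3, 18].

**Theorem 2.2** *If $M$ is a P-matrix and $\kappa=\kappa(M)$, then $\pi(M)\le4n^2\kappa(1+\log2\kappa)$.*

*Proof* Put $\Gamma=2\kappa$. For $v\in R^n$, let $z^S(v)=(x^S(v),w^S(v))$ be the solution of $w=Mx+v$ with zero nonbasic part. It is linear in $v$, and (2.1) gives $\|z^S(v)\|_\infty\le\Gamma\|v\|_\infty$. The solution $z(v)=(x,w)$ of $\mathrm{LCP}(M,v)$ is continuous and piecewise equal to these maps. So it has Lipschitz constant $\Gamma$.

Fix $q$ and put $s=1/\tau$. For almost every $p$, no two basic variables vanish together along the path. The number of pivots is then at most the number of pairs $(i,s)$ for which $x_i=w_i=0$ in $z(sq+p)$.

Fix $i$ and all coordinates of $p$ except $p_i$. Let $x(s)$ solve the problem with right-hand side $sq+p$ and index $i$ deleted, and set $x_i(s)=0$. Define the continuous piecewise affine function $g(s)=-sq_i-(Mx(s))_i$. The pair $(i,s)$ is counted exactly when $g(s)=p_i$. The expected count for this $i$ is therefore

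$$\int_{\{s>0:\ 1\le g(s)\le2\}}|g'(s)|\,ds. \tag{2.7}$$

Take $s$ in this domain and interior to a piece with basis $S\not\ni i$. Then $g'(s)=-w_i^S(q)$. Let $p'$ be $p$ with $p_i$ replaced by $g(s)$. We have $z(sq+p')=z^S(sq+p')$ and $w_i^S(sq+p')=0$, so

$$s|g'(s)|=|w_i^S(p')|\le2\Gamma.$$

For a second bound, let $z^*=z(q)$, and let $\mu(s)$ be the largest coordinate of $z^*$ that does not exceed $2\Gamma/s$. Since $\|sz^*-z(sq+p')\|_\infty\le2\Gamma$, the coordinate $w_i^*$ and all coordinates of $z^*$ that are nonbasic for $S$ are at most $\mu(s)$. Applying (2.1) to $z^*-z^S(q)$ gives $|g'(s)|\le\Gamma\mu(s)$.

The vector $z^*$ has at most $n$ positive coordinates. Hence (2.7) is at most

$$\Gamma\sum_{z_l^*>0}\int_0^{2\Gamma/z_l^*}\min(2/s,z_l^*)\,ds\le2n\Gamma(1+\log\Gamma).$$

Summing over $i$ proves the theorem. ∎

**Corollary 2.1** *In the model (1.2), $\mathrm E\,\pi(M)\le L^C$.*

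*Proof* Theorem 2.2 and $\pi(M)\le2^n$ give $\pi(M)\le Cn^3\min(\kappa(M),2^n)$. Integrating the tail bound of Theorem 2.1 gives $\mathrm E\min(\kappa(M),2^n)\le L^C(1+n\log2)$. ∎

## 3 Examples and lower bounds

We first give a matrix that no small perturbation within $\mathcal P$ can make well conditioned. We then interlace many copies of it, so that one copy survives Gaussian noise. The last example also resists scaling.

**Example 3.1** Index the coordinates of $R^{2m+2}$ by $(j,\pm)$, $0\le j\le m$. Define the strictly lower triangular matrix $T_m$ by

$$(T_mx)_{0,\pm}=0,\qquad(T_mx)_{j,\pm}=\pm(x_{j-1,+}+x_{j-1,-})\quad(j\ge1).$$

As in Murty's triangular example [11], each stage doubles the solution path. Here the pieces of the path persist under perturbation, and the P-property forces all of them onto one path.

**Theorem 3.1** *Let $m\ge2$ and $0<\lambda\le1$. Suppose that a P-matrix $M$ has a principal submatrix $M_{JJ}=\lambda(T_m+E)$ with $\|E\|_\infty\le1/50$. Then $\beta(M)\ge2^m$. Moreover, there is a vector $q$ for which Lemke's algorithm takes at least $2^m$ pivots with every $p\in[1,2]^n$.*

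*Proof* Set $q_{0,+}=-\lambda/5$, $q_{0,-}=\lambda$, and $q_{j,\pm}=\mp\lambda$ for $j\ge1$. Outside $J$ set $q_i=2\|M\|_\infty$.

Fix signs $s_1,\dots,s_m$, and let $s_0=+$. We seek $\tau>0$ and a solution $x$ of $\mathrm{LCP}(M,q+\lambda\tau p)$ whose only nonzero entries are $y_j=x_{j,s_j}$, with $y_m=1$. Put $\xi=Ex_J$. The equations $w_{j,s_j}=0$ read

$$\tau=\frac{1/5-\xi_{0,+}}{p_{0,+}},\qquad y_{j-1}=1-s_j(\tau p_{j,s_j}+\xi_{j,s_j})\quad(1\le j\le m).$$

If $(y_0,\dots,y_{m-1})\in[1/2,3/2]^m$, then

$$\|\xi\|_\infty\le0.03,\qquad0.085\le\tau\le0.23,\qquad|\tau p_{j,s_j}+\xi_{j,s_j}|\le0.49.$$

So Brouwer's theorem gives a solution in this cube.

All other coordinates of $w$ are positive. This is clear for $(0,-)$ and outside $J$. For $j\ge1$ it follows from $w_{j,+}+w_{j,-}\ge\lambda(2\tau-0.06)>0$.

We have obtained $2^m$ strictly complementary solutions with different bases. Since $M$ is a P-matrix, each of them lies on the path of Lemke's algorithm. This proves the second assertion.

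Two of these solutions, say $x$ and $x'$, have parameters with $|\tau-\tau'|\le0.145/(2^m-1)$. In $\mathrm{LCP}(M,q+\lambda\tau p)$, the residual of $x'$ is then at most $0.29/(2^m-1)$, while $\|x-x'\|_\infty\ge1/2$. Now (1.1) gives $\beta(M)\ge2^m$. ∎

In particular, the theorem applies to every P-matrix within $\infty$-norm distance $1/100$ of the H-matrix $T_m+I/100$.

**Example 3.2** The chain $T_m$ can be cut by changing a few entries, and the conditioning in (1.2) may favor such changes. We need a matrix that withstands all perturbations that are small in mean square.

We use a theorem of Erdős, Graham and Szemerédi [5]: for every $\ell\ge2$, some acyclic digraph with at most $C\ell\log\ell$ edges retains a directed path of $\ell$ edges after any $\ell$ vertices are deleted. Apply it with $2\ell$ in place of $\ell$. Remove the $\ell$ vertices of largest degree, and then all isolated vertices. With $k=\lceil3\log_2\ell\rceil$, the resulting graph $\Lambda$ has at most $C\ell k$ edges and maximum degree at most $Ck$. It retains a path of $\ell$ edges after any $\ell$ edges are deleted.

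Subdivide each edge of $\Lambda$ into $k$ edges. This gives a graph $\Lambda'$ with at most $C\ell k^2$ vertices. Let $\Omega$ have the vertices $(v,a)$, where $v\in\Lambda'$ and the label $a$ lies in $\{0,1\}^k$. Join $(v,a)$ to $(v',a')$ if $v\to v'$ in $\Lambda'$ and $a'$ arises from $a$ by dropping the first bit and appending a bit.

Over an edge $v\to v'$ of $\Lambda$ there is exactly one path from $(v,a)$ to $(v',a')$ for each pair $a,a'$. We call it a *segment*. Its labels are the subwords of length $k$ of the word $aa'$. If $(a,a')$ is uniformly distributed, so is each of these labels.

Define $T$ on the coordinates $(\omega,\pm)$, $\omega\in\Omega$, by

$$(Tx)_{\omega,\pm}=\pm\sum_{\omega'\to\omega}(x_{\omega',+}+x_{\omega',-}).$$

Its order is $n_1\le C\ell k^22^k$, its spectral norm is at most $Ck$, and it is strictly triangular after a permutation. Each of its principal submatrices is nilpotent of index at most $C\ell k^2$.

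Because the edges were subdivided, $\ell$ consecutive segments form an induced path of $\Omega$. If $J$ is the set of coordinates of such a path, then $T_{JJ}=T_{\ell k}$. We call $J$ a *chain*.

**Lemma 3.1** *If $\ell$ is large and $E\in R^{n_1\times n_1}$ satisfies $\|E\|_F^2\le n_1/k^6$, then some chain $J$ has $\|E_{JJ}\|_\infty\le1/100$.*

*Proof* Call $\omega\in\Omega$ *bad* if one of its two rows in $E$ has Euclidean norm greater than $1/k$. There are at most $n_1/k^4\le C\ell2^k/k^2$ bad vertices. Call a segment *clean* if it contains none of them.

For an edge $f$ of $\Lambda$, let $\phi_f$ be the fraction of segments over $f$ that are not clean. It is at most $2^{-k}$ times the number of bad vertices over $f$. A vertex lies over at most $Ck$ edges, so $\sum_f\phi_f\le C\ell/k$. Hence at most $\ell$ edges have $\phi_f>1/16$, and $\Lambda$ has a path $v_0,\dots,v_\ell$ that avoids them.

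For $t<\ell$, let $\mathcal A_t$ be the set of labels $a$ such that at least three quarters of the segments from $(v_t,a)$ to $v_{t+1}$ are clean. Let $\mathcal A_\ell$ contain all labels. By Markov's inequality, $|\mathcal A_t|\ge\frac34\,2^k$.

Choose $a_0$ uniformly in $\mathcal A_0$. Then choose each $a_{t+1}$ uniformly among the labels in $\mathcal A_{t+1}$ that are joined to $a_t$ by a clean segment. There are always at least $2^{k-1}$ choices. This produces a random chain $J$ without bad vertices.

Call an entry of $E_{JJ}$ *far* if its row and column are more than $2k$ steps apart on the path. Two such positions lie in segments with four distinct endpoints. So any given pair of vertices occupies them with probability at most $16\cdot4^{-k}$. The expected sum of squares of the far entries is therefore at most $16\cdot4^{-k}\|E\|_F^2\le C\ell^{-2}$. Fix a chain for which the sum does not exceed this bound.

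Each row of $E_{JJ}$ has $2\ell k+2$ entries, of which at most $8k+2$ are not far. By the Cauchy–Schwarz inequality,

$$\|E_{JJ}\|_\infty\le\frac{\sqrt{8k+2}}{k}+C\sqrt{\frac k\ell}\le\frac1{100}$$

for large $\ell$. ∎

**Theorem 3.2** *There is an absolute constant $\sigma_0>0$ with the following property. If $\hat\sigma=\max(\sigma,n^{-1/8})\le\sigma_0$, then there is an H-matrix $\bar M$ with positive diagonal and $\|\bar M\|_2\le1$ such that, in the model (1.2),*

$$\Pr\left[\min\{\beta(M),\pi(M)\}\ge\exp\left(\frac{c}{\hat\sigma^2\log^{11}(1/\hat\sigma)}\right)\right]\ge1-e^{-n^2}.$$

*Proof* Take the largest $\ell$ with $\ell k^{12}\le\hat\sigma^{-2}$. Then $\ell$ is large and $n_1\le C\ell^4k^2\le n$. Let $\tilde T\in R^{n\times n}$ be the direct sum of $\lfloor n/n_1\rfloor$ copies of $T$ and a zero block. Put

$$\bar M=\lambda(\tilde T+I/100),$$

where $\lambda=c/k\le 1$ is chosen so that $\|\bar M\|_2\le1$. After a permutation this matrix is triangular with positive diagonal, so it is an H-matrix and a P-matrix.

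The finite Neumann series gives $\|\bar M_{SS}^{-1}\|_2\le e^{\ell k^3}=:1/\rho$ for every $S$. Hence the ball $\|M-\bar M\|_2<\rho$ lies in $\mathcal P$. The event $\|G\|_2<3\sqrt n$ has probability at least $1/2$. Shrinking it by the factor $\rho/3$ and using $\sigma\le1$, we obtain

$$\gamma(\mathcal P)\ge\tfrac12(\rho/3)^{n^2}\ge e^{-2\ell k^3n^2}. \tag{3.1}$$

Let $E=(M-\bar M)/\lambda$. If $\|E\|_F^2>n/(2k^6)$, then

$$\|G\|_F^2>\frac{cn^2}{k^8\sigma^2}\ge c\ell k^4n^2.$$

This event has $\gamma$-measure at most $e^{-c\ell k^4n^2}$. By (3.1), its $\Pr$-probability is at most $e^{-n^2}$.

Outside this event, the diagonal block of $E$ belonging to some copy of $T$ satisfies the assumption of Lemma 3.1. So some chain $J$ has $\|M_{JJ}/\lambda-T_{\ell k}\|_\infty\le1/50$. Theorem 3.1 gives $\beta(M),\pi(M)\ge2^{\ell k}$. Finally, $\ell k\ge c\hat\sigma^{-2}/\log^{11}(1/\hat\sigma)$ by the choice of $\ell$. ∎

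**Example 3.3** A triangular P-matrix can be made well conditioned by diagonal scaling. To prevent this, we use a chain that can amplify in either direction.

Let $n=5m$ with $m\ge4$, and name the coordinates $u_j,u_j',v_j,v_j',z_j$, $1\le j\le m$. Write $\hat u_j=2u_j'-u_j$ and $\hat v_j=2v_j'-v_j$. The banded matrix $B$ is defined by the following table, and its rows $u_1$ and $v_m$ are zero.

| coordinate of $Bx$ | value |
|---|---|
| $u_j'$ | $u_j$ |
| $v_j'$ | $v_j$ |
| $z_j$ | $\hat u_j+\hat v_j$ |
| $u_{j+1}$, $j<m$ | $\frac23(2z_j-\hat v_j)$ |
| $v_{j-1}$, $j>1$ | $\frac23(\hat u_j+2\hat v_j-2z_j)$ |

**Theorem 3.3** *The matrix $I-B$ is a P-matrix. There is an absolute constant $\eta>0$ such that (1.5) holds for every P-matrix $M$ with $\|M-(I-B)\|_2\le\eta$ and all positive diagonal matrices $U,V$.*

*Proof* For the first assertion we show that $x=DBx$ with $d\in[0,1]^n$ implies $x=0$. Put $a_j=|\hat u_j|$, $b_j=|\hat v_j|$ and $t_j=2d_{z_j}-1$. Since $a_j\le|u_j|$ and $b_j\le|v_j|$, we have $a_1=b_m=0$ and

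$$a_{j+1}\le f_j:=\tfrac23\left[(1+t_j)a_j+|t_j|b_j\right],\qquad b_{j-1}\le g_j:=\tfrac23\left[|t_j|a_j+(1-t_j)b_j\right].$$

The two inequalities $f_j\ge b_j$ and $g_j\ge a_j$ together force $a_j=b_j=0$. Otherwise they would give $(3/2-|t_j|)^2\le1-t_j^2$, which contradicts $|t|+\sqrt{1-t^2}\le\sqrt2$.

Consequently $g_j\ge a_j$ implies $f_j\le b_j$, and then $a_{j+1}\le f_j\le b_j\le g_{j+1}$. Starting from $a_1=0$, we get $g_j\ge a_j$ for all $j$. Starting from $b_m=0$, we likewise get $f_j\ge b_j$ for all $j$. So all $a_j$ and $b_j$ vanish, and $x=0$.

Next we find large entries of $A_D^{-1}$. Let $J$ consist of $u_2,\dots,u_m$ and of $u_j',z_j$ for $2\le j<m$. Take $d=0$ outside $J$ and $d=1/2$ at $u_2$ and $u_m$. Let the values $d_{u_j'}$ vary in $[0,1]$, and take $d=1$ on the rest of $J$. The matrix $A=(A_D)_{JJ}$ satisfies $\det A=\det A_D$ and $A^{-1}=(A_D^{-1})_{JJ}$.

For $M=I-B$, the matrix $A$ is unit triangular. Its homogeneous equations give $u_{j+1}=\frac43(2d_{u_j'}-1)u_j$, with an extra factor $1/2$ in the last step. We use two consequences.

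1. At the center, where all $d_{u_j'}=1/2$, the stages decouple and $\|A^{-1}\|_2\le C$.
2. At a corner, where all $d_{u_j'}\in\{0,1\}$, delete row $u_2$ and column $u_m$ to obtain $A'$. Then $|\det A'|=\frac12(4/3)^{m-2}$. A system with matrix $A'$ is solved by running the recursion backwards, with factor $3/4$. So the entries of its inverse decay geometrically away from the diagonal, and $\|A'^{-1}\|_2\le C$.

Now let $M$ be a P-matrix within distance $\eta$ of $I-B$. Then $\det A\le(1+C\eta)^n$ at the center, and $|\det A'|\ge\frac12(4/3)^{m-2}(1-C\eta)^n$ at every corner. The determinant at the center is the average of the determinants at the corners, and these are positive. For small $\eta$, Cramer's rule therefore gives a corner where

$$|(A_D^{-1})_{u_m,u_2}|\ge c(5/4)^m.$$

The same argument applies to the coordinates $v_1,\dots,v_{m-1}$ and $v_2',\dots,v_{m-1}'$, with $d=1/2$ at $v_1$ and $v_{m-1}$ and all $d_{z_j}=0$. It gives another $D$ with $|(A_D^{-1})_{v_1,v_{m-1}}|\ge c(5/4)^m$.

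If $d=1/2$ at $u_m$ and $v_{m-1}$ and $d=0$ elsewhere, then $|(A_D^{-1})_{v_{m-1},u_m}|$ equals $3/10$ for $M=I-B$. It is thus at least $1/4$ for small $\eta$. The same holds for the entry $(u_2,v_1)$.

Let $h=h(UMV)$. Ma, Végh and Vladu [8, Theorem 1.1] showed that, for every positive diagonal matrix $\Sigma$,

$$\|(I+\Sigma UMV\Sigma)^{-1}\|_2\le\sqrt{1+h}.$$

For $d\in(0,1)^n$, choose $\Sigma$ with $\Sigma^2UV=D(I-D)^{-1}$. The inverse above is then $(V\Sigma)^{-1}A_D^{-1}(I-D)V\Sigma$. With $\omega_i=(V_{ii}/U_{ii})^{1/2}$, this yields

$$|(A_D^{-1})_{ij}|\le2\sqrt{1+h}\;\omega_i/\omega_j\qquad\text{if }d_i=d_j=1/2.$$

By continuity the inequality extends to $d\in[0,1]^n$. Multiply it over the four entries found above. Their indices form a cycle, so the weights cancel and $1+h\ge c(5/4)^m$.

It remains to prove the first inequality in (1.5), which holds for any P-matrix $M$. Given $\|x\|_\infty=1$, choose each $d_i$ to minimize $|(A_Dx)_i|$. Since $\|A_Dx\|_\infty\ge1/\beta(M)$, some $x_i$ and $(Mx)_i$ have the same sign and moduli at least $1/\beta(M)$. The negative products $x_l(Mx)_l$ have total modulus at most $n\|M\|_\infty$. Hence $1+4h(M)\le n\kappa(M)^2$. ∎

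**Remark 1.** Theorem 3.3 also applies to the model (1.2) when the noise is small. Take $\bar M=(I-B)/\|I-B\|_2$. The principal minors of $I-B$ are positive integer multiples of $3^{-n}$, so $\|\bar M_{SS}^{-1}\|_2\le C^n$. The argument for (3.1) gives $\gamma(\mathcal P)\ge e^{-Cn^3}$. Leaving a fixed spectral ball around $\bar M$ has $\gamma$-measure at most $e^{-cn/\sigma^2}$ for small $\sigma$. Hence, for $\sigma\le c/n$, inequality (1.5) holds for all $U,V$ with probability at least $1-e^{-n^2}$.

## References

1. Chen, X., Xiang, S.: Computation of error bounds for P-matrix linear complementarity problems, *Math. Program.* 106, 513–525 (2006)
2. Cottle, R.W., Pang, J.-S., Stone, R.E.: *The Linear Complementarity Problem*, Academic Press, Boston (1992)
3. Dadush, D., Hähnle, N.: On the shadow simplex method for curved polyhedra, *Discrete Comput. Geom.* 56, 882–909 (2016)
4. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026)
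5. Erdős, P., Graham, R.L., Szemerédi, E.: On sparse graphs with dense long paths, *Comput. Math. Appl.* 1, 365–369 (1975)
6. García-Esnaola, M., Peña, J.M.: Error bounds for linear complementarity problems for B-matrices, *Appl. Math. Lett.* 22, 1071–1075 (2009)
7. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, Berlin (1991)
8. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026)
9. Mathias, R., Pang, J.-S.: Error bounds for the linear complementarity problem with a P-matrix, *Linear Algebra Appl.* 132, 123–136 (1990)
10. Megiddo, N.: On the expected number of linear complementarity cones intersected by random and semi-random rays, *Math. Programming* 35, 225–235 (1986)
11. Murty, K.G.: Computational complexity of complementary pivot methods, *Math. Programming Study* 7, 61–73 (1978)
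12. Rudelson, M., Vershynin, R.: The Littlewood–Offord problem and invertibility of random matrices, *Adv. Math.* 218, 600–633 (2008)
13. Rump, S.M.: Theorems of Perron–Frobenius type for matrices without sign restrictions, *Linear Algebra Appl.* 266, 1–42 (1997)
14. Sankar, A., Spielman, D.A., Teng, S.-H.: Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* 28, 446–476 (2006)
15. Spielman, D.A., Teng, S.-H.: Smoothed analysis: motivation and discrete models. In: *Algorithms and Data Structures*, Lecture Notes in Comput. Sci. 2748, 256–270. Springer, Berlin (2003)
16. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51, 385–463 (2004)
17. Todd, M.J.: Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems, *Math. Programming* 35, 173–192 (1986)
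18. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Programming* 74, 79–120 (1996)
19. Zamani, M., Hladík, M.: Error bounds and a condition number for the absolute value equations, *Math. Program.* 198, 85–113 (2023)
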